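# The Value of Stale Information in Single-Controller Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— A single-controller zero-sum stochastic game reduces to a static game on the state-action polytope if the non-controlling player is forbidden to watch the play. We ask how much more than the static value that player can obtain by watching with a delay of $d$ steps. Under uniform mixing, and for almost every cost function, the excess is exactly zero once $d$ is large enough, even though every stationary policy may remain exploitable at every delay. For irreducible aperiodic games, including the exceptional ones, we find the exact order of the excess. Without uniform mixing, the excess in a weakly communicating aperiodic game is either exponentially small or of exact order $d^{-k}$, where the integer $k$ is read off the optimal set of the static game. With $n$ states, the possible values of $k$ are precisely $1,\dots,n-1$.**

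## I. Introduction

In a single-controller stochastic game [1], [2], Player 1 steers a Markov chain, and Player 2 influences only the costs. Guan, Raginsky, Willett, and Zois [3] design strategies for such games by regret minimization in an auxiliary static game G1. In G1, Player 1 picks an occupation measure and Player 2 picks a mixed action that ignores the state. As they point out, the price of this reduction is that Player 2 must play open-loop. The value $G^*$ of G1 can indeed be far below what an observant opponent obtains.

In this paper, we ask how old the opponent's observations must be for $G^*$ to become the correct value. We let Player 2 see the entire history with a delay of $d$ steps, and study the excess $\Delta_d$ of the resulting value over $G^*$. The natural guess is that $\Delta_d$ decays at the mixing rate of an optimal stationary policy, and like $1/d$ if that policy does not mix. Both halves of this guess are wrong. Under the uniform mixing condition of [3], Player 1 can typically use memory to achieve $\Delta_d=0$ at a *finite* delay (Theorem 1). Without that condition, every rate $d^{-k}$ with $k$ a positive integer occurs, and no other subexponential rate does (Theorem 2 and Proposition 1).

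Games with an information lag go back to Scarf and Shapley [4] and to the bomber–battleship problem [5], [6], where the focus is on a fixed lag. Long lags appear in the sequence prediction games of Blackwell [7] and Matula [8], two reports that we have not been able to consult. Levy [9] asks how fast a delay in observing *actions* may grow without affecting the value of a stochastic game. For uncontrolled ergodic dynamics, geometric decay of the value of an old observation is familiar (see, e.g., [10, Sec. 3]). In contrast, our state is controlled by a player who wants to make it unpredictable.

The closest relative of our finite-delay result is due to Holroyd and Liggett [11, Cor. 6]: every non-lattice shift of finite type supports a stationary finitely dependent process. That result involves neither costs nor transition noise. To our knowledge, the possible decay rates of $\Delta_d$ have not been determined before. Our proofs borrow output-zeroing subspaces from geometric control theory [12], end components from [13], polyhedral error bounds in the spirit of Hoffman [14], and Doeblin's coupling [15].

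*Notation.* We write $\langle\mu,f\rangle=\sum_z\mu(z)f(z)$, also for signed $\mu$, and $\mu|_B$ for the unnormalized restriction of $\mu$ to $B$. For a state measure $\xi$ and a policy $P$, we set $(\xi\otimes P)(x,u)=\xi(x)P(u|x)$. The symbols $\lesssim$, $\asymp$, and $O(\cdot)$ hide positive constants that depend only on the game.

## II. Problem formulation

The state space $\mathsf X$ and the action spaces $\mathsf U_1,\mathsf U_2$ are finite, and $\mathsf Z=\mathsf X\times\mathsf U_1$. The transition kernel is $K(y|z)$, $z\in\mathsf Z$. Each action $j\in\mathsf U_2$ has a cost function $c_j:\mathsf Z\to[0,1]$, and $c_\nu=\sum_j\nu(j)c_j$. In examples we omit the affine rescaling of costs into $[0,1]$. With delay $d\ge1$, the protocol is as follows.

```
X_1 = x
for t = 1, 2, ...
  Player 1 sees X_t and all past play, and draws U_{1,t}
  Player 2 sees Z_1, ..., Z_{t-d} and his own past
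    actions, and draws U_{2,t}
  Player 1 pays c_{U_{2,t}}(Z_t), where Z_t = (X_t, U_{1,t})
  X_{t+1} is drawn from K(.|Z_t)
end for
```

Taking the infimum and supremum over behavioral strategies of Players 1 and 2, let
$$V^{(d)}(x)=\inf_{\boldsymbol\gamma}\sup_{\boldsymbol\delta}\limsup_{T\to\infty}\frac1T\,\mathbb E_x^{\boldsymbol\gamma,\boldsymbol\delta}\sum_{t=1}^Tc_{U_{2,t}}(Z_t).$$

For a signed measure $\eta$ on $\mathsf Z$, let $\eta^{\mathsf X}$ be its state marginal, and let $\eta K=\sum_z\eta(z)K(\cdot|z)$. For $h:\mathsf X\to\mathbb R$, let $Kh(z)=\sum_yK(y|z)h(y)$. We also regard $h$ as a function on $\mathsf Z$. The static game G1 has payoff $\langle\mu,c_\nu\rangle$, with $\mu$ in the polytope $\mathcal S$ of probability measures satisfying $\mu^{\mathsf X}=\mu K$. Its value is
$$G^*=\min_{\mu\in\mathcal S}\varphi(\mu),\qquad \varphi(\mu)\triangleq\max_j\langle\mu,c_j\rangle .$$
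The function $\varphi$ is convex, positively homogeneous, and 1-Lipschitz in $\|\cdot\|_1$. We fix $x$ and study
$$\Delta_d\triangleq V^{(d)}(x)-G^*.$$

A nonempty set $C\subseteq\mathsf Z$, with set of states $\mathsf X(C)$, is an *end component* if its pairs lead only to $\mathsf X(C)$ and their possible transitions make $\mathsf X(C)$ a strongly connected graph. The period and cyclic classes of $C$ are those of this graph. We view the classes as subsets of $C$. The support of any $\mu\in\mathcal S$ is a union of end components with disjoint sets of states, which we call the *components* of $\mu$. Throughout, we assume that the game is weakly communicating and aperiodic:

**(A)** *Some aperiodic end component $C_{\max}$ contains all end components.*

Under (A), uniformly random play has $\mathsf X(C_{\max})$ as its only recurrent class.

The *uniform mixing condition* of [3] requires all stationary policies to contract the $L_1$ distance between state distributions by a common factor less than one. It forces every end component to be aperiodic, and any two to share a state. Their union is then an end component, so uniform mixing implies (A).

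A *trajectory* is a process $(Z_t)_{t\ge1}$ with $\mathrm{Law}(X_{t+1}|\mathcal F_t)=K(\cdot|Z_t)$. Here $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$, and $\mathcal F_t$ is trivial for $t\le0$. Define
$$\beta_t=\mathrm{Law}(Z_t|\mathcal F_{t-d}),\qquad \mathrm{cost}_d(Z)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\varphi(\beta_t).$$

**Lemma 1.** *We have $V^{(d)}(x)\ge\inf_Z\mathrm{cost}_d(Z)$. Conversely, $V^{(d)}(x)\le\mathrm{cost}_d(Z)$ for every trajectory in $C_{\max}$, whatever its initial law.*

*Proof.* Given $\boldsymbol\gamma$, let Player 2 choose at time $t$ the first $j$ that maximizes $\langle\beta_t,c_j\rangle$. This is well defined recursively, because the law of $(Z_1,\dots,Z_t)$ depends only on his earlier decision rules. The first claim follows.

For the second, build a trajectory $Z'$ from $x$ that plays uniformly, with randomness independent of $Z$, until $X'_t=X_t$, and copies $Z$ from then on. By (A), there are $m$ and $\theta>0$ such that uniform play leads from any state to any given state of $\mathsf X(C_{\max})$ in exactly $m$ steps with probability at least $\theta$. Hence $\mathbb P(Z'_t\ne Z_t)\to0$. The history of $Z'$ is a function of the history of $Z$ and independent randomness, so Jensen's inequality gives
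$$\mathbb E\varphi(\beta'_t)\le\mathbb E\varphi(\beta_t)+2\,\mathbb P(Z'_t\ne Z_t).$$
Player 1 can generate the law of $Z'$ by a strategy that ignores Player 2, who then receives at most $\mathbb E\varphi(\beta'_t)$ at time $t$. □

For lower bounds, let $\mathrm{Av}$ be a fixed Banach limit applied to the Cesàro means of a bounded sequence. It is linear, monotone, and shift-invariant. To each trajectory we attach
$$\bar\mu=\mathrm{Av}\,\mathrm{Law}(Z_t)\in\mathcal S,\qquad\Gamma=\mathrm{Av}\,\mathbb E\varphi(\beta_t)-G^*.$$
Then
$$G^*\le\varphi(\bar\mu)\le G^*+\Gamma\le\mathrm{cost}_d(Z).\tag{1}$$
In particular, $\Delta_d\ge0$, and any lower bound on $\Gamma$ that holds for all trajectories also holds for $\Delta_d$.

## III. Attaining the static value at a finite delay

By the Goldman–Tucker theorem [16], a solvable linear program has optimal primal and dual solutions in which exactly one member of each complementary variable–slack pair is positive. For G1, this gives optimal strategies $\mu^*,\nu^*$ and a function $v:\mathsf X\to\mathbb R$ such that $r\triangleq c_{\nu^*}+Kv-v-G^*\ge0$ and
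$$C^*\triangleq\operatorname{supp}\mu^*=\{r=0\},\qquad J\triangleq\operatorname{supp}\nu^*=\{j:\langle\mu^*,c_j\rangle=G^*\}.$$
Note that
$$\langle\mu,c_{\nu^*}\rangle=G^*+\langle\mu,r\rangle\qquad\text{for all }\mu\in\mathcal S.\tag{2}$$

In this section we assume that **$C^*$ is an aperiodic end component**, which is automatic under uniform mixing. Let $\mathsf X^*=\mathsf X(C^*)$ and $n=|\mathsf X^*|$. Write $\mu^*=\pi\otimes P$, and let $A$ be the transition matrix of $P$ on $\mathsf X^*$. It is irreducible and aperiodic.

### A. The information that cannot be hidden

We work with functions on $C^*$, among which $\mathbb R^{\mathsf X^*}$ denotes the functions of the state alone. Define
$$\mathcal Y=\operatorname{span}\{c_j-c_{j'}:j,j'\in J\},$$
$$\mathcal R_0=\{0\},\qquad\mathcal R_{i+1}=\mathbb R^{\mathsf X^*}\cap(\mathcal Y+K\mathcal R_i),$$
$$\mathcal N=\{h\in\mathbb R^{\mathsf X^*}:KA^ih=A^{i+1}h\text{ on }C^*\text{ for all }i\ge0\}.$$
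The spaces $\mathcal R_i$ increase and stabilize at some $\mathcal R$. Informally, $\mathcal R$ contains the functions of the state that Player 1 must make unpredictable. The space $\mathcal N$ contains those whose forecasts he cannot influence within $C^*$. Set
$$\mathcal W=\mathcal R\cap\mathcal N,\qquad a_d=\sup\{\|A^dh\|_\infty:h\in\mathcal W,\ \|h\|_\infty\le1\}.$$

Since $\mu^*$ annihilates $\mathcal Y$, induction shows that every $h\in\mathcal R$ has $\pi$-mean zero. If $h\in\mathcal W$, then $Ah=Kh$ lies in both $\mathcal R$ and $\mathcal N$, so $\mathcal W$ is $A$-invariant. The sequence $a_d$ is nonincreasing. By the Jordan decomposition, either it is eventually zero, or
$$a_d\asymp d^{m-1}\rho^d.\tag{3}$$
Here $\rho\in(0,1)$ is the spectral radius of $A|_{\mathcal W}$, and $m$ is the size of its largest Jordan block with an eigenvalue of modulus $\rho$.

**Theorem 1.** *Suppose that $C^*$ is an aperiodic end component.*

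1. *For all large $d$, $\Delta_d\lesssim a_d$. One strategy of Player 1 achieves this for all such $d$.*
2. *If every optimal $\mu$ in G1 charges every state of $\mathsf X^*$, then $\Delta_d\asymp a_d$ for all large $d$. This applies, in particular, if $\mu^*$ is unique or all stationary policies are irreducible.*
3. *If Player 2 has a unique optimal strategy in G1, then $\mathcal W=\{0\}$. Consequently, $V^{(d)}(x)=G^*$ for all large $d$.*

### B. Cancelling the effect of an observation

Let $\mathcal H$ be the space of signed measures on $\mathsf X^*$ with total mass zero. A *signed flow from* $\xi\in\mathcal H$ is a sequence $(\eta_i)_{i\ge0}$ of signed measures on $C^*$ with $\eta_0^{\mathsf X}=\xi$ and $\eta_{i+1}^{\mathsf X}=\eta_iK$. Call a signed measure *silent* if it annihilates $\mathcal Y$. The next lemma is a quantitative version of output zeroing [12].

**Lemma 2.** *There are linear maps $\eta_i$ on $\mathcal H$, with summable operator norms, such that $(\eta_i(\xi))_{i\ge0}$ is a signed flow from $\xi$ and*
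$$|\langle\eta_i(\xi),c_j-c_{j'}\rangle|\lesssim a_{i-n}\|\xi\|_1\qquad(i\ge n,\ j,j'\in J).$$

*Proof.* Let $\mathcal H_{\mathcal R},\mathcal H_{\mathcal N},\mathcal H_{\mathcal W}$ be the annihilators of $\mathcal R,\mathcal N,\mathcal W$ in $\mathcal H$. Since $\mathcal N$ contains the constants, its whole annihilator lies in $\mathcal H$. Hence $\mathcal H_{\mathcal W}=\mathcal H_{\mathcal R}+\mathcal H_{\mathcal N}$.

*Step 1: $\xi\in\mathcal H_{\mathcal N}$.* A function $h$ lies in $\mathcal N$ if and only if $\langle w,KA^ih\rangle=0$ for all $i$ and all signed measures $w$ on $C^*$ with $w^{\mathsf X}=0$. By Cayley–Hamilton, $\mathcal H_{\mathcal N}$ is therefore spanned by the measures $wKA^i$ with $w^{\mathsf X}=0$ and $i<n$, and it is $A$-invariant. Consider the flow
$$\eta_i=\xi_i\otimes P+w_i,\qquad \xi_0=\xi,\qquad\xi_{i+1}=\xi_iA+w_iK,$$
with $w_i^{\mathsf X}=0$. We can choose $w_0,\dots,w_{n-1}$ so that
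$$\xi_n=\xi A^n+\sum_{i<n}w_iKA^{n-1-i}=0.$$
This gives a flow that vanishes from time $n$ on.

*Step 2: $\xi\in\mathcal H_{\mathcal R}$.* Since $\mathcal R=\mathbb R^{\mathsf X^*}\cap(\mathcal Y+K\mathcal R)$, the functional $\xi$ extends to a signed measure $\eta$ on $C^*$ that annihilates $\mathcal Y+K\mathcal R$. Choose $\eta$ linearly in $\xi$, and put $\xi\Lambda=\eta K$. Then $\eta^{\mathsf X}=\xi$, $\eta$ is silent, and $\Lambda$ maps $\mathcal H_{\mathcal R}$ to itself. Iterating gives a silent flow with state marginals $\xi\Lambda^i$.

This flow might grow. However, $\xi\Lambda-\xi A=(\eta-\xi\otimes P)K\in\mathcal H_{\mathcal N}$, so by induction $\xi\Lambda^i-\xi A^i\in\mathcal H_{\mathcal N}$. Let $\chi$ be the characteristic polynomial of $A$ on $\mathcal H$. Its roots lie in the open unit disc, and the range of $\chi(\Lambda)$ lies in $\mathcal H_{\mathcal N}$. Now decompose
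$$\mathcal H_{\mathcal R}=\ker\chi(\Lambda)^n\oplus\operatorname{range}\chi(\Lambda)^n.$$
On the first summand the silent flow decays geometrically. On the second we use Step 1.

Thus every $\xi\in\mathcal H_{\mathcal W}$ starts a summable flow $(\zeta_i(\xi))$ that is silent from time $n$ on. Choosing these flows on a basis makes them linear in $\xi$.

*Step 3: general $\xi$.* Write $\mathcal H=\mathcal H'\oplus\mathcal H_{\mathcal W}$, and decompose accordingly $\xi=\xi'_0+\xi''_0$ and $\xi'_iA=\xi'_{i+1}+\xi''_{i+1}$. For $h\in\mathcal W$ we have $\langle\xi'_i,h\rangle=\langle\xi,A^ih\rangle$, and $\mathcal W$ separates the points of $\mathcal H'$. Hence $\|\xi'_i\|_1+\|\xi''_{i+1}\|_1\lesssim a_i\|\xi\|_1$. The sequence
$$\eta_i(\xi)=\xi'_i\otimes P+\sum_{l=0}^i\zeta_{i-l}(\xi''_l)$$
is a summable flow from $\xi$. The terms with $l\le i-n$ are silent, and the remaining terms have total norm $O(a_{i-n}\|\xi\|_1)$. □

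### C. Proof of Theorem 1

*Part 1.* Player 1 will answer each new piece of information by launching one of the flows of Lemma 2. To keep all probabilities positive, he first waits $L$ steps. Define
$$\eta^L_i(\xi)=\begin{cases}(\xi A^i)\otimes P,&i<L,\\ \eta_{i-L}(\xi A^L),&i\ge L,\end{cases}\qquad w_i^L(\xi)=\eta_i^L(\xi)-\eta_i^L(\xi)^{\mathsf X}\otimes P .$$
Since $A^L\to0$ on $\mathcal H$, we have $\sum_i\|w_i^L\|\to0$ as $L\to\infty$.

Choose $\ell$ such that $A^\ell$ has positive entries, and let $\theta=2^{-\ell}\min_{x,y}A^\ell(x,y)$. Fix $L>\ell$ such that
$$2\sum_i\|w_i^L\|\le\tfrac12\,\theta\min_{(x,u)\in C^*}P(u|x).\tag{4}$$

We construct a trajectory in $C^*$ recursively, starting with $X_1\sim\pi$. The decision rules used before time $t$ determine
$$\pi_t=\mathrm{Law}(X_t|\mathcal F_{t-L}),\qquad \xi_t=\pi_t-\mathrm{Law}(X_t|\mathcal F_{t-L-1}),$$
as well as $\widehat w_t=\sum_{s=1}^tw^L_{t-s}(\xi_s)$. All three are $\mathcal F_{t-L}$-measurable. At time $t$, use the rule
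$$P_t(u|x)=P(u|x)+\frac{\widehat w_t(x,u)}{\pi_t(x)}.\tag{5}$$

To see that (5) is valid, suppose that $P_s\ge P/2$ for all $s<t$. For $t>\ell$, conditioning on the history up to $X_{t-\ell}$ gives $\pi_t\ge\theta$ on $\mathsf X^*$. For $t\le\ell$, we have $\pi_t\ge2^{-\ell}\pi\ge\theta$. As $\|\xi_s\|_1\le2$, (4) now gives $P_t\ge P/2$. The rows of $P_t$ sum to one because $\widehat w_t^{\mathsf X}=0$.

The division by $\pi_t$ in (5) makes the evolution of the conditional laws exactly linear:
$$\mathrm{Law}(Z_t|\mathcal F_{t-L})=\pi_t\otimes P+\widehat w_t,\qquad \pi_{t+1}=(\pi_t\otimes P+\widehat w_t)K+\xi_{t+1}.$$
By induction,
$$\mathrm{Law}(Z_t|\mathcal F_{t-L})=\mu^*+\sum_{s=1}^t\eta^L_{t-s}(\xi_s).$$
Since $\mathbb E[\xi_s|\mathcal F_{s-L-1}]=0$, conditioning on $\mathcal F_{t-d}$ gives, for $d\ge L$,
$$\beta_t=\mu^*+\sum_{i=d-L}^{t-1}\eta_i^L(\xi_{t-i}).$$

For large $d$, this is uniformly close to $\mu^*$, so the maximum defining $\varphi(\beta_t)$ is attained in $J$. Also $\mathbb E\beta_t=\mu^*$. Fixing $j'\in J$ and applying Lemma 2, we obtain
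$$\mathbb E\varphi(\beta_t)-G^*=\mathbb E\max_{j\in J}\langle\beta_t,c_j-c_{j'}\rangle\lesssim\sum_{i\ge d-2L-n}a_i\lesssim a_d$$
for large $d$. The last step uses (3), or the eventual vanishing of $a_i$. Lemma 1 completes the proof, and no part of the construction depends on $d$.

*Part 2.* Fix any trajectory, and extend functions on $\mathsf X^*$ by zero to $\mathsf X$. For $f:\mathsf Z\to\mathbb R$, define the seminorm
$$[f]=\mathrm{Av}\,\mathbb E|\langle\beta_t,f\rangle|.$$
By (2), $\Gamma$ is a sum of two nonnegative terms:
$$\Gamma=\mathrm{Av}\,\mathbb E\big[\varphi(\beta_t)-\langle\beta_t,c_{\nu^*}\rangle\big]+\langle\bar\mu,r\rangle .$$
Because $\nu^*>0$ on $J$ and $r>0$ off $C^*$, it follows that
$$[c_j-c_{j'}]\lesssim\Gamma\quad(j,j'\in J),\qquad\bar\mu(\mathsf Z\setminus C^*)\lesssim\Gamma.\tag{6}$$

In particular, $[f]\lesssim\Gamma\|f\|_\infty$ whenever $f$ vanishes on $C^*$. For a function $g$ of the state, $\langle\beta_t,Kg\rangle=\mathbb E[\langle\beta_{t+1},g\rangle|\mathcal F_{t-d}]$, so $[Kg]\le[g]$. Induction over the finitely many distinct spaces $\mathcal R_i$, using a basis of each, gives
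$$[h]\lesssim\Gamma\|h\|_\infty\qquad(h\in\mathcal R).\tag{7}$$

Now take $h\in\mathcal W$ with $\|h\|_\infty\le1$. For $t>d$, telescoping yields
$$\langle\beta_t,h\rangle-A^dh(X_{t-d})=\sum_{i=0}^{d-1}\mathbb E\big[(KA^ih-A^{i+1}h)(Z_{t-1-i})\,\big|\,\mathcal F_{t-d}\big].$$
The $i$th integrand vanishes on $C^*$ and is bounded by $2a_i$. Since $\sum_ia_i<\infty$, (6) and (7) imply
$$\langle\bar\mu,|A^dh|\rangle\lesssim\Gamma.$$

By (1), compactness, and the hypothesis, there is $\Gamma_0>0$ such that $\bar\mu^{\mathsf X}$ is bounded below on $\mathsf X^*$ by a positive constant whenever $\Gamma\le\Gamma_0$. In that case $a_d\lesssim\Gamma$. Otherwise $a_d\le1<\Gamma/\Gamma_0$.

*Part 3.* We show by induction that $\mathcal R_i\cap\mathcal N=\{0\}$. This is clear for $i=0$. Let $i\ge1$ and $h\in\mathcal R_i\cap\mathcal N$. There are $g_l\in\mathcal R_{i-l}$, with $g_0=h$ and $g_i=0$, such that $g_l-Kg_{l+1}\in\mathcal Y$. Summing over $l$ gives
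$$h+g-Kg\in\mathcal Y,\qquad g=\sum_{l\ge1}g_l\in\mathcal R_{i-1}.$$
The function $h'=\sum_{l\ge0}A^lh$ lies in $\mathcal N$, and $h=h'-Kh'$ on $C^*$. So $f=g+h'$ satisfies
$$f-Kf=c_\tau\quad\text{on }C^*$$
for some vector $\tau$ supported on $J$ with $\sum_j\tau(j)=0$.

For small $\varepsilon>0$, $\nu^*+\varepsilon\tau$ is a mixed action. By (2), every $\mu\in\mathcal S$ satisfies
$$\langle\mu,c_{\nu^*+\varepsilon\tau}\rangle=G^*+\langle\mu,\ r+\varepsilon(c_\tau-f+Kf)\rangle\ge G^*,$$
because the integrand is zero on $C^*$ and, for small $\varepsilon$, positive elsewhere. Uniqueness forces $\tau=0$. Then $f=Af$, and $f$ has $\pi$-mean zero, so $f=0$. Hence $h'=-g\in\mathcal R_{i-1}\cap\mathcal N=\{0\}$, and $h=0$. □

**Corollary 1.** *Let $K$ be uniformly mixing. For Lebesgue-almost every cost function, $V^{(d)}(x)=G^*$ for all large $d$.*

*Proof.* Replace each $c_j$ by $c_j+s_j$, where $s\in\mathbb R^{\mathsf U_2}$. The value of G1 is convex in $s$, and every optimal $\nu$ is a subgradient. So the optimal $\nu$ is unique for almost every $s$. Apply Fubini's theorem and Theorem 1. □

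Memory is essential here. Let $\mathsf X=\mathsf U_1=\mathsf U_2=\{0,1\}$, with
$$K(1|0,0)=\tfrac18,\quad K(1|0,1)=\tfrac38,\quad K(0|1,u)=\tfrac14,\quad c_j(x,u)=\mathbf 1\{x=j\}+\tfrac u{10}.$$
Every $\mu\in\mathcal S$ has $\mu^{\mathsf X}(0)=\frac23(1-\mu(0,1))$. It follows that the optimal strategies are unique, with $\mu^*(0,1)=\frac14$, $\mu^*(1,1)=0$, and $\nu^*(0)-\nu^*(1)=\frac3{20}$. Thus $\Delta_d=0$ for large $d$.

The stationary policy induced by $\mu^*$ flips the state with probability $\frac14$. Against it, guessing $X_{t-d}$ earns $G^*+2^{-d-1}$. Every other stationary policy concedes more than $G^*$ to a constant action. So no stationary policy attains $G^*$ at any delay.

## IV. Polynomial rates without uniform mixing

We now assume only (A). An optimal occupation measure may have several components. To keep Player 2 guessing, Player 1 must then travel between them about once every $d$ steps, which suggests a loss of order $1/d$. But the cost of this travel may be offset by spending a fraction $1/d$ of the time in a further component. Those visits must be hidden in turn, which takes only about one trip every $d^2$ steps. We show that iterating this mechanism accounts for all subexponential behavior.

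### A. The depth of the static game

For an end component $C$, let
$$\Phi_C(\mu)=\sum_B\varphi(\mu|_B),$$
where $B$ ranges over the cyclic classes of $C$. If $\mu\in\mathcal S$ is supported in $C$, then $\Phi_C(\mu)\ge\varphi(\mu)\ge G^*$. We call such a $\mu$ *tight in $C$* if $\Phi_C(\mu)=G^*$. For aperiodic $C$, this just means that $\mu$ is optimal in G1 and supported in $C$.

A *ladder* of length $k$ consists of end components $C_i$ and measures $\mu_i$, each tight in $C_i$, such that
$$C_1\supseteq\operatorname{supp}\mu_1\supseteq C_2\supseteq\operatorname{supp}\mu_2\supseteq\dots\supseteq C_k\supseteq\operatorname{supp}\mu_k.$$
The *depth* of the game is the supremum of the lengths of ladders. It is at least 1 by (A).

**Theorem 2.** *Under (A), exactly one of the following holds.*

1. *The support of some $\mu\in\mathcal S$ is an end component in which $\mu$ is tight. Then the depth is infinite, and $\Delta_d\lesssim\rho^d$ for some $\rho<1$.*
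2. *The depth is an integer $k$ with $1\le k\le|\mathsf X|-1$, and*
$$\Delta_d\asymp d^{-k}\qquad\text{for all large }d.$$

The next two subsections give the lower and upper bounds.

### B. The lower bound

**Lemma 3.** *If the depth is $k<\infty$, then $\Delta_d\gtrsim d^{-k}$.*

*Proof.* We define families $\mathcal C_i$ of end components with disjoint sets of states, starting from $\mathcal C_1=\{C_{\max}\}$. Given $\mathcal C_i$, let $D_i$ be its union, let $\Phi_i=\sum_{C\in\mathcal C_i}\Phi_C$, and set
$$\mathcal S_i=\{\mu\in\mathcal S:\operatorname{supp}\mu\subseteq D_i,\ \Phi_i(\mu)\le G^*\}.$$
If this convex set is nonempty, choose an element of maximal support, and let $\mathcal C_{i+1}$ be the family of its components. If it is empty, put $D_{i+1}=\varnothing$ and stop.

If $\mu\in\mathcal S_i$, each nonzero restriction of $\mu$ to a member $C$ of $\mathcal C_i$ is tight in $C$ after normalization. Indeed, each has $\Phi_C\ge G^*$, and their weighted average is at most $G^*$. Also, each member of $\mathcal C_{i+1}$ lies in a single member of $\mathcal C_i$. Following these inclusions upward shows that $\mathcal S_i\neq\varnothing$ yields a ladder of length $i$. So the construction stops at some $i_*\le k+1$.

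The piecewise affine function
$$\psi_i(\mu)=\mu(\mathsf Z\setminus D_i)+(\Phi_i(\mu)-G^*)^+$$
is nonnegative on $\mathcal S$, with zero set $\mathcal S_i$. The linear function $\mu(\mathsf Z\setminus D_{i+1})$ vanishes on $\mathcal S_i$. Divide $\mathcal S$ into finitely many polytopes on which $\psi_i$ is affine, and compare the two functions at the vertices. This gives
$$\mu(\mathsf Z\setminus D_{i+1})\lesssim\psi_i(\mu)\qquad(\mu\in\mathcal S,\ i\le i_*).\tag{8}$$

Fix a trajectory, and put $\varepsilon_i=\bar\mu(\mathsf Z\setminus D_i)$. For each cyclic class $B$ of a member of $\mathcal C_i$, let $j_B$ attain $\varphi(\bar\mu|_B)$. Then $f=\sum_B\mathbf 1_Bc_{j_B}$ satisfies $\langle\bar\mu,f\rangle=\Phi_i(\bar\mu)$.

Define an $\mathcal F_{t-d}$-measurable action $j(t)$ as follows. If $Z_{t-d}\in D_i$, advance its cyclic class by $d$ steps to a class $B$, and take $j(t)=j_B$. Otherwise take any fixed action. If $Z_{t-d},\dots,Z_{t-1}$ all lie in $D_i$, then either $Z_t\in B$ or $f(Z_t)=0$, so $c_{j(t)}(Z_t)\ge f(Z_t)$. Therefore
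$$\mathbb E\varphi(\beta_t)\ge\mathbb Ef(Z_t)-\sum_{s=t-d}^{t-1}\mathbb P(Z_s\notin D_i).$$

Averaging gives $\Phi_i(\bar\mu)\le G^*+\Gamma+d\varepsilon_i$. By (8),
$$\varepsilon_{i+1}\lesssim\Gamma+d\varepsilon_i.$$
Since $\varepsilon_1=0$ and $\varepsilon_{i_*+1}=1$, we conclude that $1\lesssim d^{i_*-1}\Gamma\le d^k\Gamma$. □

### C. The upper bound

A *phase* of an end component $C$ is a sequence $(C(t))_{t\ge1}$ of its cyclic classes, each the successor of the previous one. A *flow* is a sequence $(\alpha_t)_{t\ge1}$ of probability measures on $\mathsf Z$ with $\alpha_{t+1}^{\mathsf X}=\alpha_tK$. The marginals of a trajectory form a flow, and every flow arises from a time-inhomogeneous Markov trajectory. A flow or trajectory is *in phase* if it is supported on $C(t)$ at each time $t$.

Divide time into blocks $I_b=\{(b-1)n+1,\dots,bn\}$, $b\ge1$, where $n$ is now a large parameter. The *step* of a trajectory at time $t$ is the pair $(Z_t,X_{t+1})$. A family of trajectories indexed by $n$ is *local* if there are constants $q$ and $\kappa>0$ such that each member can be built from independent seeds $\omega_0,\omega_1,\dots$ with two properties:

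- The steps in $I_b$ are a function of $\omega_0,\dots,\omega_b$.
- For $b>q$, they agree with a function of $\omega_{b-q},\dots,\omega_b$, except with probability $O(e^{-\kappa n})$, uniformly in $b$.

The next lemma mixes an arbitrary flow into a local trajectory. The important point is that the error is proportional to the weight of the added flow.

**Lemma 4.** *Fix an end component $C$ and a phase. For each large $n$, let $\alpha$ be a flow in phase, let $\varepsilon\in(0,1]$, and let $Y$ be a trajectory in phase. Suppose that the family $Y$ is local. Then there is a local family of trajectories $Z$ in phase with*
$$\sup_t\big\|\mathrm{Law}(Z_t)-(1-\varepsilon)\mathrm{Law}(Y_t)-\varepsilon\alpha_t\big\|_1\lesssim\varepsilon/n.$$
*If $\varepsilon=1$, no $Y$ is needed.*

*Proof.* We build a target that has the desired marginals but occasionally jumps, and then let a true trajectory chase it.

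*The target.* Draw the following, independently of each other and of $Y$:

- uniform times $\sigma_b\in I_b$ for $b\ge1$, with $\sigma_0=1$;
- Bernoulli$(\varepsilon)$ variables $\chi_b$ for $b\ge0$;
- trajectories $W^b$ with marginals $\alpha$, for $b\ge0$.

For $\sigma_b\le t<\sigma_{b+1}$, the target's step is that of $W^b$ if $\chi_b=1$, and that of $Y$ otherwise. Its state-action pair $\widehat Z_t$ has law $(1-\varepsilon)\mathrm{Law}(Y_t)+\varepsilon\alpha_t$. Call $\sigma_b$, $b\ge1$, a *jump* if $\chi_{b-1}+\chi_b\ge1$. Each block has at most one jump, and each given time is a jump with probability at most $2\varepsilon/n$.

*The follower.* For each time $t$ and each $y\in\mathsf X(C)$, draw an independent spare step. It consists of a uniform action $u$ with $(y,u)\in C$ and a next state with law $K(\cdot|y,u)$. Start $Z$ at the target's initial state. At time $t$, copy the target's step if the two states agree. Otherwise use the spare step at $(t,X_t)$.

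Condition on all the $\sigma_b$ and $\chi_b$, on $Y$ and all the $W^b$ up to time $t$, and on $Z_1,\dots,Z_t$. In either case, $X_{t+1}$ has law $K(\cdot|Z_t)$. Thus $Z$ is a trajectory, and it is in phase.

There are $m$ and $\theta>0$ such that uniform play in $C$ leads from any state of $C(t)$ to any given state of $C(t+m)$ in $m$ steps with probability at least $\theta$. Conditionally on all the variables defining the target, the probability that the follower fails to meet it during $\ell$ steps is therefore at most $(1-\theta)^{\lfloor\ell/m\rfloor}$. After meeting, the two agree until the next jump. Summing over the time $t-\ell$ of the last jump gives
$$\mathbb P(Z_t\ne\widehat Z_t)\le\frac{2\varepsilon}n\sum_{\ell\ge0}(1-\theta)^{\lfloor\ell/m\rfloor}\lesssim\frac\varepsilon n.$$
This proves the estimate on the marginals.

*Locality.* Append $\sigma_b$, $\chi_b$, $W^b$, and the spare steps in $I_b$ to the $b$th seed of $Y$. The first property is then immediate.

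For the second, start another follower from a fixed state of the correct cyclic class at the beginning of $I_{b-1}$, using the same target and spare steps. The block $I_{b-1}$ contains a jump-free interval of length at least $(n-1)/2$. Except with exponentially small probability, both followers meet the target in that interval, and then they agree forever.

The second follower's steps in $I_b$ depend only on the steps of $Y$ in $I_{b-1}\cup I_b$ and on the seeds with indices $b-2,b-1,b$. Replacing these steps of $Y$ by their local approximations proves locality, with $q+2$ in place of $q$. □

**Lemma 5.** *If there is a ladder of length $k$, then $\Delta_d\lesssim d^{-k}$.*

*Proof.* Fix a state of $C_k$, and give each $C_i$ the phase that starts in the class of that state. Then $C_{i+1}(t)\subseteq C_i(t)$. If $p_i$ is the period of $C_i$, then
$$\mu_{i,t}=p_i\,\mu_i|_{C_i(t)}$$
is a periodic flow in phase. The time average of $\varphi(\mu_{i,t})$ is $\Phi_{C_i}(\mu_i)=G^*$. By the ladder property, there is $m_0>0$ such that $\mu_{i,t}\ge m_0$ on $C_{i+1}(t)$ for all $i<k$ and all $t$.

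By downward induction on $i$, we construct for large $n$ a local family $Z^i$ in phase in $C_i$, and a convex combination $\lambda^i$ of the flows $\mu_{i,\cdot},\dots,\mu_{k,\cdot}$, such that
$$\sup_t\|\mathrm{Law}(Z^i_t)-\lambda^i_t\|_1\lesssim n^{-(k-i+1)}.\tag{9}$$
For $i=k$, apply Lemma 4 with $\varepsilon=1$ and $\alpha=\lambda^k=\mu_{k,\cdot}$.

Given $Z^{i+1}$, consider its error $e_t=\mathrm{Law}(Z^{i+1}_t)-\lambda_t^{i+1}$. It has total mass zero, is supported on $C_{i+1}(t)$, and satisfies $e_{t+1}^{\mathsf X}=e_tK$. Also $\|e_t\|_1\le Mn^{-(k-i)}$ for a constant $M>0$. Put
$$\varepsilon=\frac M{m_0}\,n^{-(k-i)},\qquad\alpha_t=\mu_{i,t}-\frac{1-\varepsilon}{\varepsilon}\,e_t .$$
For large $n$, we have $\varepsilon\le1$ and $\alpha_t\ge0$, so $\alpha$ is a flow in phase in $C_i$. It cancels the error exactly:
$$(1-\varepsilon)\mathrm{Law}(Z^{i+1}_t)+\varepsilon\alpha_t=(1-\varepsilon)\lambda_t^{i+1}+\varepsilon\mu_{i,t}\triangleq\lambda^i_t.$$
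Lemma 4, applied in $C_i$ with $Y=Z^{i+1}$, leaves a new error of order $\varepsilon/n$. This is (9).

Finally, take $Z=Z^1$, with locality constants $q,\kappa$, and set $n=\lfloor d/(q+1)\rfloor$. For $t\in I_b$ with $b>q+1$, the history up to time $t-d$ depends only on $\omega_0,\dots,\omega_{b-q-1}$. It is thus independent of the local approximation of $Z_t$, and
$$\mathbb E\|\beta_t-\mathrm{Law}(Z_t)\|_1\lesssim e^{-\kappa n}.$$
With (9), this gives $\mathbb E\varphi(\beta_t)\le\varphi(\lambda^1_t)+O(n^{-k})$. By convexity, the time average of $\varphi(\lambda_t^1)$ is at most $G^*$. Now apply Lemma 1. □

### D. Proof of Theorem 2 and sharpness

*Proof of Theorem 2.* Suppose that $\mu$ is tight in the end component $C=\operatorname{supp}\mu$. Repeating the pair $(C,\mu)$ gives ladders of every length. Let $p$ be the period of $C$, fix a phase, and run the stationary policy induced by $\mu$ from the law $p\,\mu|_{C(1)}$. By the convergence theorem for finite irreducible chains, $\beta_t$ is within $O(\rho^d)$ of $p\,\mu|_{C(t)}$ for some $\rho<1$. Tightness and Lemma 1 give $\Delta_d\lesssim\rho^d$.

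Suppose that no such $\mu$ exists, and put $s(C)=|\mathsf X(C)|-\mathrm{period}(C)\ge0$. If $C'\subseteq C$ are end components, the period of $C$ divides that of $C'$. So $s(C')\le s(C)$, with equality only if they have the same states and the same cyclic partition of those states.

In a ladder, every component $C'$ of $\mu_i$ therefore has $s(C')<s(C_i)$. Otherwise $C'$ would equal $\operatorname{supp}\mu_i$, and $\mu_i$ would be tight in it. Since $C_{i+1}$ lies in a component of $\mu_i$, a ladder of length $k$ satisfies
$$|\mathsf X|-1\ge s(C_1)>\dots>s(C_k)\ge1.$$
Hence the depth is at most $|\mathsf X|-1$. Lemmas 3 and 5 give the rate. □

**Proposition 1.** *For every $k\ge1$, there is a game with $k+1$ states and deterministic transitions that satisfies (A) and has $\Delta_d\asymp d^{-k}$.*

*Proof.* Let $\mathsf X=\{0,\dots,k\}$ and $\mathsf U_1=\{-1,0,1\}$. The state moves from $x$ to $x+u$ if $x+u\in\mathsf X$, and stays put otherwise. Player 2 has $k+2$ actions, with costs
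$$\tfrac13-\mathbf 1\{x=0\},\qquad\tfrac13-\mathbf 1\{x=1\},$$
$$\mathbf 1\{(x,u)=(j-1,1)\}-\mathbf 1\{x=j+1\},\qquad j=1,\dots,k.$$
The cost with $j=k$ is nonnegative, and the measure $\frac12\delta_{(0,0)}+\frac12\delta_{(1,0)}$ has $\varphi=0$. So $G^*=0$, and $\mu\in\mathcal S$ is optimal if and only if
$$\mu^{\mathsf X}(0),\ \mu^{\mathsf X}(1)\ge\tfrac13,\qquad\mu(j-1,1)\le\mu^{\mathsf X}(j+1)\quad(1\le j\le k),\tag{10}$$
where $\mu^{\mathsf X}(k+1)=0$.

If the support of an optimal $\mu$ were an end component, its states would form an interval $\{0,\dots,j\}$ with $j\ge1$. Then $\mu(j-1,1)>0=\mu^{\mathsf X}(j+1)$, contradicting (10). By Theorem 2, the depth is at most $k$.

Let $C^{[s]}$ consist of all pairs whose state and successor both lie in $\{0,\dots,s\}$. This is an aperiodic end component, and the uniform measure on it belongs to $\mathcal S$. For $1\le s\le k$, the measure
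$$\mu^{[s]}=\tfrac13\delta_{(0,0)}+\tfrac13\delta_{(1,0)}+\tfrac16\delta_{(s,0)}+\tfrac16\,\mathrm{Unif}(C^{[s-1]})$$
satisfies (10), and $C^{[s]}\supseteq\operatorname{supp}\mu^{[s]}\supseteq C^{[s-1]}$. Taking $s=k,\dots,1$ gives a ladder of length $k$. □

Adding states that lead directly to state 0 does not change the depth. Hence the exponents that occur with $|\mathsf X|$ states are exactly $1,\dots,|\mathsf X|-1$.

## V. Conclusion

We have compared the static game of [3] with the dynamic game against an opponent whose observations are out of date. Under uniform mixing, and for almost every cost function, the open-loop restriction on Player 2 can be replaced by a finite delay without changing the value. In general, stationary policies cannot realize this equality. Without uniform mixing, stale information can keep its value for much longer. Its value then decays either at least exponentially or as an integer power of the delay, and the exponent is the depth of the static game.

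Our constants, and the delay beyond which the excess vanishes, depend on the game and have not been optimized. We have not treated games that violate (A). Finally, when the depth is infinite but Theorem 1 does not determine the order of $\Delta_d$, we have proved only an exponential upper bound. The exact order in that case remains open.
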